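# Smoothed complexity of computing weighted sums in Winnow with application to DNF learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Given one input for every possible term, Winnow learns a $K$-term DNF formula over $n$ attributes with $O(Kn)$ mistakes. Its weighted sums are #P-hard to compute, and the Markov chains proposed for estimating them have no mixing guarantee. We study these sums on smoothed examples, such as adversarial examples perturbed by noise of a constant rate. With high probability over $T$ such examples, each presented once, a deterministic algorithm approximates every sum to within an exponentially small fraction of the threshold in time $n^{O(\log 2K)}\mathrm{poly}(T)$. This is polynomial for constant $K$. Exact sums take time $n^{O(\log(Kn))}\mathrm{poly}(T)$. Under the randomized exponential time hypothesis, an exponent of order $\log K$ is necessary at noise rate $1/8$, even for randomized approximate simulation. For smoothed Boolean examples and subexponential $T$, we also show that the proposed Markov chains have exponential worst-case mixing time on every trial on which Winnow predicts 1. Our main lemma further gives PAC algorithms for product distributions with biases bounded away from 0 and 1. They learn $K$-term DNF in time $n^{O(\log 2K)}\mathrm{poly}(1/\epsilon)$, and monotone DNF with $2^{O(\sqrt{\log n})}$ terms in time $\mathrm{poly}(n,1/\epsilon)$.

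**Keywords** DNF · Winnow · Smoothed analysis · Markov chain Monte Carlo

## 1 Introduction

Chawla et al. (2004) and Tao and Scott (2008) learn DNF formulas by running Winnow (Littlestone 1988) over all terms and estimating its weighted sums with Markov chain Monte Carlo (MCMC). Exact simulation is #P-hard in the worst case (Khardon et al. 2005), yet the estimates worked well on random and benchmark data. Tao and Scott left open whether the chains mix rapidly and whether randomized approximate simulation is hard. Behind both lies the question of what it costs to run Winnow over all terms on data that is not fully adversarial.

We answer this question for smoothed examples. Let the noise rate be constant and let each of $T$ examples be presented once. We give a deterministic simulation that retains Winnow's $O(Kn)$ mistake bound and, with high probability, takes time $n^{O(\log 2K)}\mathrm{poly}(T)$. It agrees with Winnow unless a weighted sum comes exponentially close to the threshold in relative terms. A second algorithm is always exact and takes time $n^{O(\log(Kn))}\mathrm{poly}(T)$ with high probability.

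We also prove a matching lower bound from a worst-case assumption, the randomized exponential time hypothesis (ETH). At noise rate $1/8$, simulation needs time $n^{\Omega(\log K)}$ for large constant $K$ and $n^{\Omega(\log n)}$ for polynomial $K$. This holds even if the simulator is randomized and may err within a factor $1.1$ of the threshold.

Smoothing makes the sums easier, but it does not make the chains mix. For Boolean attributes with no missing values and subexponential $T$, all the samplers of Tao and Scott have exponential worst-case mixing time whenever Winnow predicts 1.

The main obstacle to the upper bound is that Winnow's weights depend on its mistakes, and these are a selected subset of the examples. They may, for instance, all agree on about $\log T$ attributes. A direct argument gives only time $n^{O(\log (nT))}$. Our main lemma bounds the number of frequently satisfied terms in *every* subset of the examples, and so removes $T$ from the exponent. The same lemma removes the accuracy parameter from the exponent in the DNF learning bounds of Verbeurgt (1990), Servedio (2004) and Feldman (2012).

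Section 2 reviews related work and defines the model. Section 3 gives our algorithms and Sect. 4 analyzes the samplers. Section 5 treats PAC learning, Sect. 6 proves the lower bound, and Sect. 7 concludes.

## 2 Related work

### 2.1 Learning DNF formulas

There are $n\ge2$ attributes, and attribute $i$ has $k_i$ possible values, where $1\le k_i\le k$. A *literal* is an attribute together with one of its values. Examples and terms are both sets of literals with at most one literal per attribute, so examples may have missing values. Example $x$ satisfies term $P$ if $P\subseteq x$. There are $N=\prod_i(k_i+1)\ge 2^n$ terms. Monotone DNF corresponds to $k_i=1$ and conventional DNF to $k_i=2$. We write $\log$ for $\log_2$.

Under the uniform distribution, Verbeurgt (1990) learns $K$-term DNF from random examples to error $\epsilon$ in time $n^{O(\log(K/\epsilon))}$. Valiant (2015) improved the constant in the exponent. Statistical query algorithms need time $n^{\Omega(\log K)}$ for $K\le n$ (Blum et al. 1994). To our knowledge, the bound $n^{O(\log 2K)}\mathrm{poly}(1/\epsilon)$ was not known.

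For monotone targets, Sakai and Maruoka (2000) learn $O(\log n)$ terms in polynomial time. Servedio (2004) reaches $2^{O(\sqrt{\log n})}$ terms for constant $\epsilon$. Feldman (2012) improved the running time to a polynomial in $n$ and $(K\log(K/\epsilon))^{\log(K/\epsilon)}$, which is still superpolynomial in $1/\epsilon$.

### 2.2 Winnow over all terms

Fix a rational learning rate $\alpha>1$ and the threshold $\theta=N$. Let $y_s,\hat y_s\in\{0,1\}$ be the label and the prediction at trial $s$. At trial $t$, term $P$ has weight $w_t(P)=\alpha^{\varpi_t(P)}$, where

$$\varpi_t(P)=\sum_{s<t:\;P\subseteq x_s}(y_s-\hat y_s).$$

Winnow predicts 1 exactly when $W_t=\sum_{P\subseteq x_t}w_t(P)$ is at least $\theta$. A mistake is a *promotion* if $y_t=1$ and a *demotion* otherwise. We treat $k$ and $\alpha$ as constants.

### 2.3 Smoothed examples

Smoothed analysis is due to Spielman and Teng (2004). For $0<\sigma<1$ and $D\ge1$, we call a random sequence $x_1,\dots,x_T$ *$(\sigma,D)$-smooth* if, for every trial $t$ and term $P$,

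$$\Pr[P\subseteq x_t\mid x_1,\dots,x_{t-1}]\le D(1-\sigma)^{|P|}. \tag{1}$$

*Example 2.1* (Noise) An adversary who knows the past picks a Boolean vector, and each bit is then flipped independently with probability $\sigma\le1/2$. This is $(\sigma,1)$-smooth. So is deleting each attribute value independently with probability $\sigma$. The target labels the perturbed example.

*Example 2.2* (Bounded density) Independent draws from a product distribution in which every literal has probability at most $1-\sigma$ are $(\sigma,1)$-smooth. Adaptively chosen distributions with density at most $D$ relative to such a distribution, as in Haghtalab et al. (2021), are $(\sigma,D)$-smooth.

Kalai et al. (2009) learn DNF in polynomial time in a different model, where the parameters of a product distribution are randomly perturbed. Unlike theirs, our model includes the uniform distribution.

## 3 Computing weighted sums without sampling

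### 3.1 The MCMC solution

Chawla et al. use a ladder of learning rates $1=\alpha_1<\dots<\alpha_r=\alpha$. For each rate they run a Markov chain on the subsets of $x_t$, with stationary distribution $\pi_{\alpha_i,t}(P)\propto\alpha_i^{\varpi_t(P)}$. The samples estimate the ratios between the weighted sums at successive rates. Tao and Scott stop this computation once the prediction is determined, and try other samplers. The accuracy guarantee assumes that the chains have mixed.

Our solution instead uses the structure of the incidence matrix between examples and literals.

### 3.2 Frequent terms are few

Let $R$ be a set of trials and $C$ a set of literals. Call $(R,C)$ *dense* if

$$\sum_{s\in R}|C\setminus x_s|\le\frac\sigma4|R||C|.$$

For $1\le v\le kn$, define

$$a(v)=\frac{16}{\sigma}\ln\frac{ekn}{v},\qquad a=a(1),\qquad b=\frac{16}{\sigma}\ln(DTkn).$$

Call the sequence $x_1,\dots,x_T$ *scattered* if every dense pair $(R,C)$ with $|C|\ge b$ has $|R|<a(|C|)$. This property does not involve the labels, and it is all that our algorithms need.

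**Lemma 1** *A $(\sigma,D)$-smooth sequence is scattered with probability at least $1-(nT)^{-31}$.*

*Proof* We use the moment argument of Panconesi and Srinivasan (1997). The quantity $2^{|C\cap x_s|}$ counts the subsets of $C$ contained in $x_s$. By (1), its conditional expectation given the earlier examples is at most $D(2-\sigma)^{|C|}$. So that of $2^{-|C\setminus x_s|}$ is at most $De^{-\sigma|C|/2}$.

Let $|R|=u$ and $|C|=v$. Multiplying over $s\in R$ and applying Markov's inequality gives

$$\Pr[(R,C)\text{ is dense}]\le 2^{\sigma uv/4}D^ue^{-\sigma uv/2}\le D^ue^{-\sigma uv/4}.$$

There are at most $T^u(ekn/v)^v$ pairs of these sizes. If $v\ge b$ and $u\ge a(v)$, then both $(DT)^u$ and $(ekn/v)^v$ are at most $e^{\sigma uv/16}$. Hence some such pair is dense with probability at most $e^{-\sigma uv/8}\le(Tkn)^{-32}$, where we used $u\ge16$. There are at most $Tkn$ choices of $(u,v)$. □

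The next lemma is our main tool. Its proof assigns each term a short fingerprint that determines a small set containing the term, in the manner of Kleitman and Winston (1982).

**Lemma 2** *Let the sequence be scattered, let $U$ be any set of trials, and let $a\le h\le|U|$. The number of terms satisfied on at least $h$ trials of $U$ is at most*

$$2^b\,(kn+1)^{(4/\sigma)\ln(|U|/h)}.$$

*Proof* For a term $Q$, let $R(Q)=\{s\in U:Q\subseteq x_s\}$. Let $C(Q)$ be the set of literals that are absent from $x_s$ for at most a $\sigma/4$ fraction of the $s\in R(Q)$. Then $(R(Q),C(Q))$ is dense.

Suppose $|R(P)|\ge h$. Start with $Q=\emptyset$. While some literal of $P$ lies outside $C(Q)$, add that literal to $Q$. Each step multiplies $|R(Q)|$ by less than $1-\sigma/4$, and $R(Q)$ always contains $R(P)$. So the process stops with $|Q|\le(4/\sigma)\ln(|U|/h)$ and $P\subseteq C(Q)$.

Since $|R(Q)|\ge h\ge a$ and the sequence is scattered, $|C(Q)|<b$. We can therefore specify $P$ by giving $Q$ and one of at most $2^b$ subsets of $C(Q)$. □

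The length of the sequence enters only through $2^b=(DTn)^{O(1/\sigma)}$.

### 3.3 Our deterministic solution

Fix a trial and drop the subscript $t$. Let $U$ be the set of earlier trials with a mistake, and let $m=|U|$. For $S\subseteq U$ and $P\subseteq x$, define

$$I(S)=x\cap\bigcap_{s\in S}x_s,\qquad R(P)=\{s\in U:P\subseteq x_s\},\qquad c(S)=\prod_{s\in S}c_s,$$

where $c_s=\alpha^{y_s-\hat y_s}-1$. Given an integer $h$, let

$$\mathcal S=\{S\subseteq U:|I(S)|\ge h\},\qquad \mathcal P=\{P\subseteq x:|R(P)|\ge h\}.$$

Both families are closed under taking subsets. Each can therefore be listed in time $\mathrm{poly}(n,m)$ per member, by extending members one element at a time as in frequent itemset mining (Agrawal and Srikant 1994). Table 1 gives the algorithm. Its precision is set by a constant $\zeta\in(0,1/2]$.

**Table 1** Deterministic estimate of the weighted sum

1. Let $h\leftarrow\lfloor\zeta n/\log(4\alpha)\rfloor$.
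2. List $\mathcal S$, stopping as soon as it is found that $1+m|\mathcal S|>2^h$.
3. If the listing was stopped, compute $W$ by brute force and return it.
4. List $\mathcal P$.
5. Return
$$\hat W=\sum_{P\in\mathcal P}w(P)+\sum_{S\in\mathcal S}c(S)\Big(2^{|I(S)|}-|\{P\in\mathcal P:P\subseteq I(S)\}|\Big).$$

**Theorem 3** *The algorithm of Table 1 always satisfies $|\hat W-W|\le2^{\zeta n}$. On a scattered sequence with arbitrary labels, a trial preceded by $m$ mistakes takes time*

$$\big(DT\,n^{\log(2+m/n)}\big)^{O(1/\sigma)}.$$

*Proof* For the error bound we may assume that Line 5 is reached. For $P\subseteq x$,

$$w(P)=\prod_{s\in R(P)}(1+c_s)=\sum_{S\subseteq R(P)}c(S).$$

Also $S\subseteq R(P)$ if and only if $P\subseteq I(S)$. Thus the second sum in Line 5 collects the pairs $(P,S)$ of this expansion with $P\notin\mathcal P$ and $S\in\mathcal S$. It follows that

$$W-\hat W=\sum_{P\subseteq x,\;P\notin\mathcal P}\ \ \sum_{S\subseteq R(P),\;S\notin\mathcal S}c(S).$$

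Because $|c_s|\le\alpha-1$, each inner sum has absolute value at most $\alpha^{|R(P)|}\le\alpha^h$. If the inner sum is nonempty, then $P\subseteq I(S_0)$ for some inclusion-minimal $S_0\notin\mathcal S$. Such an $S_0$ is either empty or a member of $\mathcal S$ with one trial added, and it has $|I(S_0)|<h$. So at most $(1+m|\mathcal S|)2^h\le4^h$ terms contribute, and $|W-\hat W|\le(4\alpha)^h\le2^{\zeta n}$.

For the running time, note that $n=O(h+1)$, that $m\le T$, and that all numbers have $\mathrm{poly}(n,m)$ bits. The algorithm never takes more than $2^{O(n)}\mathrm{poly}(T)$ time. If $h<\max\{a,b\}$, this is $(DTn)^{O(1/\sigma)}$.

Now let $h\ge\max\{a,b\}$. For $S\in\mathcal S$, the pair $(S,I(S))$ is dense and $|I(S)|\ge h\ge b$. Hence $|S|<a(h)=O(1/\sigma)$, so $|\mathcal S|\le(m+1)^{O(1/\sigma)}$. Brute force is used only if $2^h<1+m|\mathcal S|$, and then $2^n\le(m+1)^{O(1/\sigma)}$. Finally, $\mathcal P$ is empty if $m<h$, and otherwise Lemma 2 gives

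$$|\mathcal P|\le2^b\,n^{O(\log(2+m/n)/\sigma)}.$$

Lines 4 and 5 take time polynomial in $n$, $m$, $|\mathcal S|$ and $|\mathcal P|$. □

### 3.4 Exact sums and simulation

To compute $W$ exactly, we group terms that have received the same updates, as in the virtual weights of Maass and Warmuth (1998). Lemma 2 bounds the number of groups.

**Theorem 4** *There is a deterministic algorithm that always computes $W$ exactly. On a scattered sequence, a trial preceded by $m$ mistakes takes time $(DT\,n^{\log(2+m)})^{O(1/\sigma)}$.*

*Proof* Build $\mathcal L=\{I(S):S\subseteq U\}$ by starting from $\{x\}$ and, for each $s\in U$, adding the intersections of the current members with $x_s$. The smallest member of $\mathcal L$ containing a term $P\subseteq x$ is $I(R(P))$. It is satisfied on the same trials of $U$ as $P$, so it has the same weight.

Let $\nu(I)$ count the terms for which this smallest member is $I$. Then

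$$\nu(I)=2^{|I|}-\sum_{I'\in\mathcal L,\;I'\subsetneq I}\nu(I'),\qquad W=\sum_{I\in\mathcal L}\nu(I)\,w(I).$$

These equations can be evaluated in time polynomial in $n$, $m$ and $|\mathcal L|$.

Each $I\in\mathcal L$ is determined by $R(I)$, so at most $(m+1)^a$ members have $|R(I)|<a$. Lemma 2 with $h=a$ bounds the number of the others, if there are any. Both counts are within the stated bound. □

This proof uses only the set of examples on which a mistake was made. So Theorem 4 also covers repeated passes over a scattered training set.

**Corollary 5** *Let a $(\sigma,D)$-smooth sequence of $T$ examples be labeled by a $K$-term DNF formula. With probability at least $1-(nT)^{-31}$, both statements below hold.*

1. *Predicting 1 when $\hat W_t\ge\theta$ makes $O(Kn)$ mistakes and takes total time $(DT\,n^{\log2K})^{O(1/\sigma)}$. These predictions equal Winnow's until the first trial, if any, with $|W_t-\theta|\le2^{\zeta n}$.*
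2. *Winnow is simulated exactly in total time $(DT\,n^{\log(Kn)})^{O(1/\sigma)}$.*

*Proof* By Lemma 1 and Theorems 3 and 4, it suffices to show that $m=O(Kn)$ in both cases. We follow Littlestone's argument. The error in each sum is at most $2^{\zeta n}\le\theta/2$. So promotions occur only when $W_t<3\theta/2$, and demotions only when $W_t\ge\theta/2$.

Target terms are never demoted, and each promotion multiplies by $\alpha$ the weight of a target term that was below $3\theta/2$. The number of promotions is therefore $p\le K(1+\log_\alpha(3\theta/2))=O(Kn)$. The total weight starts at $\theta$, gains at most $3(\alpha-1)\theta/2$ per promotion, and loses at least $(1-1/\alpha)\theta/2$ per demotion. Hence there are at most $2\alpha/(\alpha-1)+3\alpha p$ demotions. □

Since $\theta\ge2^n$, the exceptional window in the first statement has relative radius at most $2^{-(1-\zeta)n}$. The corollary gives polynomial time for, e.g., 5-term monotone targets on polynomially many uniform examples.

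## 4 Sampling from $\pi_{\alpha,t}$

Consider a sampler whose state is a tuple $(P_1,\dots,P_r)$ of subsets of $x_t$. Its target is $\Pi=\prod_i\pi_{\alpha_i,t}$, where $1\le\alpha_i\le\alpha_r=\alpha$. Call the sampler *local* if it applies a fixed sequence of Markov updates that preserve $\Pi$, and each move either changes at most one literal in each $P_i$ or permutes the $P_i$.

With $r=1$ this includes the Metropolis, Gibbs and Metropolized Gibbs samplers, counting each single-variable update as a step. With $r>1$ it includes their parallel tempering versions. The bottleneck below is of the kind that Bhatnagar and Randall (2004) found for tempering in the Potts model.

**Theorem 6** *Fix $\sigma\in(0,1)$ and $\gamma\in(0,1]$. There is a $c>0$ such that the following holds for all large $n$. Let the sequence be scattered, with $DT\le2^{cn}$. Consider any trial with $|x_t|\ge\gamma n$ and $W_t\ge2^{|x_t|+\gamma n}$, and any local sampler. For every $\tau\le2^{cn}/r$, there is a starting state from which the variation distance to $\Pi$ after $\tau$ steps exceeds $1/2$.*

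*Proof* Write $\ell=|x_t|$. Choose $c<\gamma/8$ small enough that $b\le\gamma n/4$ for large $n$. Because the sequence is scattered, a term with at least $\ell/4$ literals is satisfied on fewer than $j=a(\gamma n/4)=O(1)$ trials. Its weight at every rate $\alpha_i$ therefore lies in $[\alpha^{-j},\alpha^j]$.

Let $A$ be the set of states in which every $P_i$ has at least $\ell/4$ literals. Looking at $P_r$ alone gives

$$\Pi(A)\le\alpha^j2^\ell/W_t\le\alpha^j2^{-\gamma n}.$$

Start the sampler from $\Pi(\cdot\mid A)$ and kill it when it leaves $A$. Every update preserves $\Pi$, so by induction the law of the surviving process is pointwise at most $\Pi(\cdot\mid A)$.

The process can leave $A$ only from a state in which some $|P_i|<\ell/4+1$. By Hoeffding's inequality, at most an $e^{1-\ell/8}$ fraction of the subsets of $x_t$ are this small. At least half of the subsets have size at least $\ell/4$. Since $\Pi(\cdot\mid A)$ is a product distribution, each step loses probability at most $2r\alpha^{2j}e^{1-\gamma n/8}$.

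After $\tau$ steps the sampler is thus in $A$ with probability $1-o(1)$, while $\Pi(A)=o(1)$. By averaging, the same is true for some fixed starting state. □

For conventional DNF without missing values we have $|x_t|=n$ and $\theta=3^n>2^{3n/2}$. So the theorem applies with $\gamma=1/2$ on every trial on which Winnow predicts 1, whatever the target is. For monotone DNF, the same holds with $\gamma=1/3$ whenever $n/3\le|x_t|\le2n/3$.

## 5 Extensions to PAC learning

### 5.1 General DNF

Lemma 2 applies to any subset of the examples, including those that a greedy covering algorithm has not yet covered. Verbeurgt (1990) also covers greedily, but tries all terms of length $O(\log(K/\epsilon))$. De et al. (2015) extract candidate terms from positive examples, again in time $n^{O(\log(K/\epsilon))}$.

**Theorem 7** *Fix $\sigma$. Suppose examples are drawn independently from a distribution under which every term $P$ has probability at most $D(1-\sigma)^{|P|}$, and are labeled by a $K$-term DNF formula. Given $K$ and $\epsilon\in(0,1/2)$, with probability at least $0.95$ one can find, in time $(D\,n^{\log2K}/\epsilon)^{O(1)}$, a DNF formula with at most $J=\lceil K\ln(2/\epsilon)\rceil$ terms and error at most $\epsilon$.*

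*Proof* Draw $T=\lceil(8/\epsilon)(J\ln(N+1)+Ka+4)\rceil$ examples and start from the empty formula. Let $U$ be the set of positive examples not yet covered. While $|U|>\epsilon T/2$, list the terms satisfied by at least $|U|/K$ members of $U$, and add one that no negative example satisfies. Some target term always qualifies. Each round shrinks $U$ by a factor $1-1/K$, so there are at most $J$ rounds.

In each round $|U|/K\ge a$. If the sample is scattered, Lemma 2 bounds the list by $2^b(kn+1)^{(4/\sigma)\ln K}$. The listed family is closed under subsets, so it can be generated in polynomial time per member. This gives the running time.

The output has sample error at most $\epsilon/2$. By the Chernoff bound, a fixed formula with true error above $\epsilon$ has such a small sample error with probability at most $e^{-\epsilon T/8}$. There are at most $(N+1)^J$ possible outputs. With Lemma 1, the total failure probability is at most $e^{-4}+(nT)^{-31}<0.05$. □

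### 5.2 Monotone DNF

Following Servedio (2004), we first discard variables of small influence.

**Corollary 8** *Fix $\sigma$. Under any product distribution on $\{0,1\}^n$ with biases in $[\sigma,1-\sigma]$, monotone $K$-term DNF can be learned from random examples to error $\epsilon$, with probability at least $0.9$, in time $K^{O(\log K)}\mathrm{poly}(n,1/\epsilon)$. For $K=2^{O(\sqrt{\log n})}$ this is polynomial in $n$ and $1/\epsilon$.*

*Proof* Let $f$ be the target. Let $T$ be the sample size of Theorem 7 for $n$ variables and error $\epsilon/2$, and put $\eta=1/(200nT)$. The influence of variable $i$ is the probability that flipping it changes $f$. Since $f$ is monotone, the influence equals $\mathrm E[f\mid x_i=1]-\mathrm E[f\mid x_i=0]$. With probability $0.99$, a sample of size $\mathrm{poly}(1/\eta)$ estimates all influences to within $\eta/2$. Let $V$ contain the variables whose estimate is at least $\eta$.

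The influence of a variable is at most $\sum_P(1-\sigma)^{|P|-1}$, summed over the target terms that contain it. So each variable in $V$ occurs in a target term of length at most $1+\sigma^{-1}\ln(2K/\eta)$. Hence $|V|=O(K\log z)$, where $z=Kn/\epsilon$.

Resampling the variables outside $V$ one at a time changes $f$ with total probability at most $2n\eta$. So some fixing of these variables gives a formula $f'$ on $V$, with at most $K$ terms, that differs from $f$ with probability at most $2n\eta\le\epsilon/2$. With probability $0.99$, $f$ and $f'$ agree on a fresh sample of size at most $T$.

Run the algorithm of Theorem 7 on such a sample restricted to $V$, padded to two variables if necessary. Overall it succeeds with probability at least $0.93$, in time $(K\log z)^{O(\log2K)}\mathrm{poly}(1/\epsilon)$. Finally,

$$(\log z)^{\log2K}\le2^{(\log2K)^2+(\log\log z)^2}=K^{O(\log K)}\cdot O(z).\qquad\square$$

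## 6 A matching lower bound

In this section the attributes are Boolean, $\alpha=2$ and $\theta=3^n$. A *simulator* is a randomized on-line predictor whose own predictions define the weights, as in Sect. 2.2. Its run is *valid* if it predicts 1 whenever $W_t\ge1.1\theta$ and 0 whenever $W_t\le\theta/1.1$. It has time $\tau$ if, with probability at least $3/4$ over the examples and its coins, it completes a valid run within $\tau$ steps.

The randomized ETH states that, for some $c_0>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $M$ clauses in time $O(2^{c_0M})$. The version that counts variables is equivalent (Impagliazzo et al. 2001).

**Theorem 9** *Assume the randomized ETH. Consider $T\le n^{3/2}$ independent examples, each obtained by drawing a vector from an arbitrary fixed distribution and flipping every bit independently with probability $1/8$. There is a $c>0$ such that:*

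1. *for every sufficiently large constant $K$, no simulator for targets with at most $K$ terms has time $O(n^{c\log K})$;*
2. *no simulator for targets with at most $n$ terms has time $O(n^{c\log n})$.*

We arrange that the empty term alone controls Winnow if a given formula is unsatisfiable, while a satisfying assignment makes another term overtake it. The encoding by random linear forms is like the one that Koch et al. (2024) use for decision trees.

*Proof* We build an instance from a 3-CNF formula and then compare any valid run with a simple reference run.

*The vectors.* Split the $M$ clauses into $d$ groups of at most $\lceil M/d\rceil$ each. We may assume that each group is satisfiable. For each group, and each satisfying assignment to its variables, create a vector $v_i$ over $\mathbb F_2$ with two kinds of coordinates:

- There is one coordinate per group. It is 1 exactly in the vectors of that group.
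- There is one coordinate for each pair of groups and each variable they share. It holds that variable's value in the vectors of those two groups, and 0 in all others.

Let $v_*$ be 1 on the group coordinates and 0 elsewhere. Call $S$ a *solution* if $\sum_{i\in S}v_i=v_*$. A solution uses an odd number of vectors from each group. So every solution has size at least $d$, and one of size $d$ exists exactly when the formula is satisfiable. Duplicating vectors preserves both facts.

We use one *data* attribute per vector and $q=3d+3$ *control* attributes. Add duplicates until the total $n$ is $n_0=d\,8^{\lceil M/d\rceil}+q$ or $n_0+1$. Let $L=\lceil\log\theta\rceil$. We choose between the two values so that

$$1.15\le\theta/2^{L-1}\le1.8. \tag{2}$$

This is possible because increasing $n$ by one multiplies a ratio below $1.15$ by $3/2$, and a ratio above $1.8$ by $3/4$.

*The examples.* Choose a uniform vector $u$ over $\mathbb F_2$ and set data bit $i$ to $\langle v_i,u\rangle$. Choose the control bits uniformly subject to their parity being $\langle v_*,u\rangle$. Then flip every bit with probability $1/8$. The label $y$ is 1 if the resulting control bits have even parity. This target has $2^{q-1}$ terms.

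Let $\rho=3/4$, let $G$ be the set of control attributes, and let $\chi_B$ be the $\pm1$-valued parity of the attributes in $B$. For a set $S$ of data attributes and $H\subseteq G$, we have $\mathrm E[\chi_{S\cup H}]=\rho^{|S|+|H|}$ in two cases: when $H=\emptyset$ and $\sum_{i\in S}v_i=0$, and when $H=G$ and $S$ is a solution. In all other cases the expectation is 0. In particular, every attribute is unbiased, the control bits are jointly uniform, and $\mathrm E[y]=1/2$.

Identify a term with its indicator function, and put

$$\kappa(P)=\mathrm{Cov}(y,P)=\tfrac12\mathrm E[\chi_GP],\qquad g=\tfrac12\rho^q(\rho/2)^d.$$

If the formula is satisfiable, let $P_*$ require the value 0 on all attributes of a solution $S$ of size $d$. Then $P_*=2^{-d}\sum_{S'\subseteq S}\chi_{S'}$, so $\kappa(P_*)\ge g$.

If the formula is unsatisfiable, we claim that $\kappa(P)\le3g/8$ for every term $P$. If $P$ involves all the control attributes, then

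$$2\kappa(P)\le2^{-q}\le\rho^q(\rho/2)^{d+1},$$

because $(3/2)^3\ge8/3$. Otherwise, let $V$ be the set of its data attributes. Expanding $P$ in parities gives

$$2\kappa(P)\le2^{-|V|}\sum_{\text{solutions }S\subseteq V}\rho^{q+|S|}.$$

Suppose this sum is nonempty, and let $d'$ be the rank of the vectors indexed by $V$. The sum has $2^{|V|-d'}$ summands. Every solution has size at least $d+1$, and a basis of these vectors contains a solution, so $d'\ge d+1$. Again $2\kappa(P)\le\rho^q(\rho/2)^{d+1}$. Since $\rho/2=3/8$, the claim follows.

*The reference run.* Take $T=\lceil9L/(8g)\rceil\le12\cdot7^dn$ examples. Our choices of $d$ below ensure $T\le n^{3/2}$ for large $M$. Define a predictor that uses only the labels:

$$e_0=0,\qquad \tilde y_t=\mathbf 1[e_{t-1}=L],\qquad e_t=e_{t-1}+y_t-\tilde y_t.$$

Then $0\le e_t\le L$. Let $\phi_t(P)=\sum_{s\le t}(y_s-\tilde y_s)P(x_s)$ be the net number of promotions of $P$ under these predictions. The process

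$$Z_t(P)=\phi_t(P)-\mathrm E[P]\,e_t-t\,\kappa(P)$$

has increments $(y_t-\tilde y_t)(P(x_t)-\mathrm E[P])-\kappa(P)$. These are at most 2 in absolute value. They have conditional mean 0, because $\tilde y_t$ depends only on the past.

Here $a,b=O(\log n)$, so there are $n^{O(\log n)}$ terms of length less than $b$. By Azuma's inequality, a union bound and Lemma 1, the following hold together with probability $1-o(1)$:

- $|Z_t(P)|\le n^{4/5}$ for all $t\le T$ and all $P$ with $|P|<b$;
- every term with $|P|\ge b$ is satisfied by fewer than $a$ examples.

Assume both, and consider a valid run of the simulator.

*Unsatisfiable formulas.* A nonempty term has $\mathrm E[P]\le1/2$. If also $|P|<b$, then for all $t\le T$,

$$\phi_t(P)\le L/2+3gT/8+n^{4/5}=59L/64+o(n).$$

So in the reference run the nonempty terms contribute at most

$$n^{O(\log n)}\,2^{59L/64+o(n)}+2^{n+a}=o(\theta)$$

to each weighted sum. The empty term contributes $2^{e_{t-1}}$. By (2), the sum is at least $1.1\theta$ if $e_{t-1}=L$, and at most $\theta/1.1$ otherwise. By induction on $t$, the simulator predicts $\tilde y_t$ on every trial.

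*Satisfiable formulas.* A valid run never promotes a term of weight $2^L\ge1.1\theta$, so no term ever has more than $L$ net promotions. On the other hand, $|P_*|=d<b$ because $T\ge2^d$. Hence

$$\phi_T(P_*)\ge gT-n^{4/5}>L.$$

The simulator must therefore differ from the reference predictor on some trial.

Running the simulator up to its time limit and comparing the two sequences of predictions thus decides satisfiability with probability at least $3/4-o(1)$. The remaining work is polynomial in $n$ and $M$.

*The parameters.* For the first statement take $d=\lfloor(\log K-2)/3\rfloor$. The target has at most $K$ terms and $n=O(8^{M/d})$. The simulator takes time $O(2^{24cM})$ and the remaining work is $2^{O(M/d)}$. For small $c$ and large $K$, this contradicts the hypothesis.

For the second statement take $d=\lfloor\sqrt M/2\rfloor$. Then $8^{4d}\le n\le2^{O(\sqrt M)}$, so for large $M$ we have $T\le n^{3/2}$ and the target has at most $n$ terms. The total time is $2^{O(cM)+o(M)}$, which is again a contradiction for small $c$. □

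## 7 Conclusions and future work

On polynomially many examples smoothed at a constant rate, Winnow over all terms can be approximately simulated in time $n^{O(\log2K)}$ without sampling. Under the randomized ETH, the order of this exponent is optimal at noise rate $1/8$. At that rate and for polynomial-size targets, exact and approximate simulation then have the same complexity $n^{\Theta(\log n)}$.

Several questions remain. For constant $K$, our polynomial bound does not cover exact predictions in near ties, or repeated passes over one training set. In those cases we have only the quasi-polynomial bound of Theorem 4. Theorem 6 concerns the worst starting state, so it leaves open when short runs from the empty term, as used by Tao and Scott, give good estimates. Finally, Theorem 9 uses correlated attributes, and we do not know a lower bound from the ETH for uniformly distributed examples.
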